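# ON BACKTRACKING WITH SIMPLE DECREASE IN GENERIC MINIMIZATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fixed trial step is divided by a fixed number until the function decreases, and no further test is made. This rule can fail for strongly convex functions; we show that failure is exceptional. For every $f\in C^2(\mathbb R^n)$ and almost every cubic polynomial $P$, all bounded trajectories of the gradient method for $f+P$ converge linearly to stationary points. On compact sets, any $n+1$ consecutive steps give a sufficient decrease. In general $n$ steps do not, and for $n\ge2$ linear perturbations are not enough. We also treat Newton's method for generic $C^3$ functions, on compact convex sets where the Hessian is positive definite, and for logistic regression with almost every design, provided that there are at least $2(n+1)^2$ observations and the minimum exists.

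---

In ([1]) Maergoiz chose the parameter of a descent method by dividing a trial value by $p>1$ until the function decreases, and then dividing once more. He proved convergence for strongly convex functions. The last division does the work of the sufficient decrease inequality of ([2], [3]). Omitting it gives a rule that is in common use, for example as step halving in statistical software ([4]), but is known to be unsound: in ([5]) it produces iterates approaching two nonstationary points of a convex function. Simple decrease is enough in pattern search, because the iterates lie on lattices ([6]). We know of no comparable theorem for the gradient method with an arbitrary trial step, or for Newton's method.

In this note we ask how often the last division is actually needed, and show that it is almost never needed. The exceptional set consists of functions, or of data, and is the same for all initial points. Counting dimensions along pieces of orbits under polynomial perturbations is an idea from embedding theory ([7]), and the interpolation is that of the cubic Hermite finite element ([8]). Generic trial steps were used in ([9]) for another purpose, the avoidance of saddle points under a modified Armijo rule.

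Fix $t>0$ and $p>1$, and put $T=\{tp^{-j}: j=0,1,\dots\}$. For a function $F$ on $\mathbb R^n$ and a descent direction $-l(X)$, consider the process

$$X^{k+1}=X^k-\tau^k l(X^k),\qquad \tau^k=\max\{\tau\in T: F(X^k-\tau l(X^k))<F(X^k)\}. \tag{1}$$

At a stationary point we have $l=0$ and put $\tau^k=t$. The process of ([1]) uses $\tau^k/p$ in place of $\tau^k$. "Almost every" and "null" refer to Lebesgue measure, which for polynomials is taken on the coefficients.

A finite or infinite sequence will be called a *level chain* if

$$x_{j+1}=x_j-\alpha_j l(x_j),\quad \alpha_j\in T;\qquad F(x_0)=F(x_1)=\dots;\qquad \nabla F(x_0)\ne0. \tag{2}$$

We shall exclude long level chains by the following count.

**Lemma 1.** *Let $Z$ be a manifold of dimension $m$. Let surjective linear maps $L_z:\mathbb R^r\to\mathbb R^q$ and vectors $b_z\in\mathbb R^q$ be of class $C^1$ in $z\in Z$. Suppose that either $q>m$ and $Z'=Z$, or $q=m$ and $Z'\subset Z$ is null. Then the set of $P\in\mathbb R^r$ such that $L_zP=b_z$ for some $z\in Z'$ is null.*

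**Proof.** Locally in $z$, the equation expresses $q$ coordinates of $P$ as $C^1$ functions of $z$ and the other coordinates. Hence the set is covered by countably many $C^1$ images of subsets of $Z'\times\mathbb R^{r-q}$. This product either has dimension less than $r$ or is a null subset of an $r$-dimensional manifold. ∎

**Theorem 1.** *Let $f\in C^2(\mathbb R^n)$. For almost every polynomial $P$ of degree at most 3, the process (1) with $F=f+P$ and $l=\nabla F$ has the following properties. For every compact set $K$ there is a $c>0$ such that, on all trajectories,*

$$F(X^k)-F(X^{k+n+1})\ge c\,\|\nabla F(X^k)\|^2\qquad\text{whenever } X^k\in K. \tag{3}$$

*Every bounded trajectory converges R-linearly to a stationary point of $F$.*

**Proof.** We first show that, for almost every $P$, there is no level chain with $n+1$ steps. In such a chain let $d$ be the greatest index for which $x_0,\dots,x_d$ are affinely independent. Then $1\le d\le n$ and

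$$x_{d+1}=\sum_{j=0}^d\beta_jx_j,\qquad \sum_{j=0}^d\beta_j=1. \tag{4}$$

There are countably many choices of $d$, of $\alpha_0,\dots,\alpha_d$, and of the set of indices with $\beta_j\neq0$. Fix one, and let $s$ be the number of these indices. The configurations $z=(x_0,\dots,x_{d+1})$ form a manifold $Z$ of dimension $m=(d+1)n+s-1$. By (2),

$$\alpha_j\nabla F(x_j)=x_j-x_{j+1},\qquad 0\le j\le d; \tag{5}$$

$$F(x_j)=F(x_0),\qquad 1\le j\le d; \tag{6}$$

$$F(x_{d+1})=F(x_0). \tag{7}$$

These are linear equations for $P$, with coefficients and right sides of class $C^1$ in $z$.

Take affine functions $e_i$ with $e_i(x_j)=\delta_{ij}$, $0\le i,j\le d$. For an affine function $g$, the cubic $e_i^2g$ has zero value and gradient at the vertices $x_j$, $j\neq i$. Its value and gradient at $x_i$ can be prescribed by the choice of $g$. Thus (5), (6) are $(d+1)n+d$ independent equations, and Lemma 1 applies if $s\le d$.

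If $s=d+1\ge3$, use also the cubic $e_0e_1e_2$. It has zero value and gradient at $x_0,\dots,x_d$, and equals $\beta_0\beta_1\beta_2\ne0$ at $x_{d+1}$. Hence (5)–(7) are $m+1$ independent equations, and Lemma 1 applies again.

There remains the case $d=1$, $s=2$. Here

$$x_1=x_0+hv,\qquad x_2=x_0+uv,\qquad \|v\|=1,\quad h>0,\quad u\ne0,h,$$

and (5), (6) are exactly $m=2n+1$ independent equations. The function $\theta\mapsto F(x_0+\theta v)-F(x_0)$ vanishes at $0,h,u$. Its derivatives at $0$ and $h$ are $-h/\alpha_0$ and $(h-u)/\alpha_1$. The error of its cubic Hermite interpolation at the nodes $0,h$ does not depend on $P$. Evaluating this error at $u$ gives

$$f(x_0+uv)=C_h(u)+\frac{u(u-h)^2}{\alpha_0h}+\frac{u^2(u-h)^2}{\alpha_1h^2}, \tag{8}$$

where $C_h$ is the Hermite cubic of $\theta\mapsto f(x_0+\theta v)$ at the same nodes.

Fix $x_0$ and $v$. The right side of (8) is a quartic in $u$ with leading coefficient $1/(\alpha_1h^2)$. So the sets of solutions $u$ belonging to different $h$ have finite intersections, and only countably many of them can have positive measure. By Fubini's theorem, the closed set $Z'\subset Z$ defined by (8) is null. The second case of Lemma 1 now completes the exclusion of level chains.

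Next we consider stationary points. For $\alpha\in T^n$ put

$$\pi_j(\lambda)=\prod_{i=0}^{j-1}(1-\alpha_i\lambda),\qquad W_\alpha=\det\big[\lambda_i(\pi_j(\lambda_i)^2-1)\big]_{i,j=1}^n. \tag{9}$$

The polynomials $\lambda(\pi_j^2-1)$ have distinct degrees, so $W_\alpha\not\equiv0$. If the $\lambda_i$ are the eigenvalues of a symmetric matrix, then $W_\alpha^2$ is a nonzero polynomial in its entries. The union $\mathfrak N$ of the zero sets of these polynomials is null and contains all singular symmetric matrices.

Write $P=(a,X)+P_0$, where $P_0$ has no linear term. The pairs $(X,P_0)$ with $\nabla^2(f+P_0)(X)\in\mathfrak N$ form a null set, as one sees by integrating first over the quadratic part of $P_0$. Its image under the $C^1$ map

$$(X,P_0)\mapsto(a,P_0),\qquad a=-\nabla(f+P_0)(X),$$

is also null. Thus, for almost every $P$, no stationary point of $F$ has its Hessian in $\mathfrak N$.

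Take a $P$ with both properties and suppose that (3) fails for some $K$. Then there are trajectories $X_\nu^0,\dots,X_\nu^{n+1}$ with $X_\nu^0\in K$, $\nabla F(X_\nu^0)\ne0$, and

$$F(X_\nu^0)-F(X_\nu^{n+1})=o(\|\nabla F(X_\nu^0)\|^2),\qquad \nu\to\infty. \tag{10}$$

All their trial points lie in a fixed ball, on which $\|\nabla^2F\|\le M$. At a nonstationary iterate every $\tau\in T$ with $\tau<2/M$ decreases $F$. Hence the accepted parameters are at least $\min(t,2/(pM))$ and belong to a finite set. Passing to a subsequence, we may assume that they are the same numbers $\alpha_0,\dots,\alpha_n$ for all $\nu$, and that $X_\nu^0\to Y$.

If $\nabla F(Y)\ne0$, then by (10) and monotonicity the limit of these trajectories is a level chain with $n+1$ steps. This has been excluded.

Let $\nabla F(Y)=0$. Put $H=\nabla^2F(Y)$ and $r_\nu=\|X_\nu^0-Y\|$. We may assume that $(X_\nu^0-Y)/r_\nu$ tends to a unit vector $v$. Then $(X_\nu^j-Y)/r_\nu\to\pi_j(H)v$, and in an orthonormal eigenbasis of $H$

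$$\frac{F(X_\nu^j)-F(X_\nu^0)}{r_\nu^2}\to\frac12\sum_{i=1}^n\lambda_i(\pi_j(\lambda_i)^2-1)v_i^2,\qquad 1\le j\le n.$$

Since $\|\nabla F(X_\nu^0)\|=O(r_\nu)$, all these limits vanish by (10) and monotonicity. Therefore $W_\alpha=0$, contrary to $H\notin\mathfrak N$. This proves (3).

For a bounded trajectory put $\Delta_k=F(X^k)-\lim_j F(X^j)\ge0$. Summing (3) gives

$$\sum_{k=0}^\infty\|\nabla F(X^k)\|^2\le(n+1)\Delta_0/c. \tag{11}$$

Thus all limit points are stationary. The steps tend to zero, so the set of limit points is connected. Stationary points are nondegenerate, hence isolated, and so $X^k$ tends to one of them, $X^*$. For large $k$ and some $C>c$, nondegeneracy gives $\Delta_k\le C\|\nabla F(X^k)\|^2$ and $\|X^k-X^*\|\le C\|\nabla F(X^k)\|$. By (3),

$$\Delta_{k+n+1}\le(1-c/C)\Delta_k,\qquad \|X^k-X^*\|^2\le C^2\Delta_k/c,$$

which proves the theorem. ∎

No convexity was used, and $t$ may be arbitrarily large. By (11), a bounded trajectory reaches $\|\nabla F\|\le\varepsilon$ in $O(\varepsilon^{-2})$ steps, as under the Armijo rule, although our constant $c$ is not explicit.

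If $f\to+\infty$ at infinity, the trajectory from a given $X^0$ is bounded for all small $P$. Indeed, let $K=\{f\le f(X^0)+1\}$. For small $P$, the set $K$ and all trial points issued from it lie in a fixed compact set on which $|P|\le1/2$. Then $X^k\in K$ and $F(X^{k+1})\le F(X^0)$ imply $X^{k+1}\in K$.

The number $n+1$ in (3) is exact. Also, the linear perturbations customary in genericity theorems of optimization do not suffice, even for strongly convex functions.

**Theorem 2.** *(a) For every $n$ and $t$ there are $f\in C^\infty(\mathbb R^n)$ and a compact set $K$ such that, for all sufficiently small cubic $P$, inequality (3) with $n$ in place of $n+1$ fails for every $c>0$.*

*(b) Let $n\ge2$, $\|a_0\|=\sqrt3$, and*

$$f(X)=\varphi(\|X\|)-(a_0,X),\qquad \varphi(r)=\tfrac13r^2+\tfrac89\sqrt{1+3r^2}. \tag{12}$$

*This function is analytic, and $\frac23I\le\nabla^2f\le\frac{10}3I$. For all sufficiently small linear $P$, all $t$ sufficiently close to 1 and all $p>1$, there is a nonempty open set of initial points from which the gradient process (1) for $F=f+P$ is bounded and has no stationary limit point.*

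**Proof.** (a) Take affinely independent points $x_0,\dots,x_n$. Put $g_j=(x_j-x_{j+1})/t$ for $j<n$, and $g_n=0$. Choose $f$ equal to $(g_j,X-x_j)$ near each $x_j$. Let $G(X)=X-t\nabla F(X)$ and

$$\Psi(X)=\big(F(G^jX)-F(G^{j+1}X)\big)_{j=0}^{n-1}.$$

For $P=0$ we have $\Psi(x_0)=0$, and the rows $g_j-g_{j+1}$ of $\Psi'(x_0)$ are linearly independent. For small $P$, therefore, $\Psi$ has a nondegenerate zero near $x_0$. Near this zero it takes the value $(\varepsilon,\dots,\varepsilon)$ for every small $\varepsilon>0$. From such a point the process accepts $\tau=t$ for $n$ steps and decreases $F$ by $n\varepsilon$, while the initial gradient is close to $g_0\ne0$.

(b) The eigenvalues of $\nabla^2f$ are $\varphi''(r)$ and $\rho(r)=\varphi'(r)/r$, which gives the stated bounds. Also $\rho(1)=2$ and $\rho'(1)=-1$.

Up to a constant, $F=\varphi(\|X\|)-(a,X)$ with $a$ close to $a_0$. Put $u=(a,X)/\|a\|$, and let $w$ be the distance from $X$ to the line $\mathbb Ra$. Then $F$ depends only on $(u,w)$. For $r=\sqrt{u^2+w^2}$ near 1, a step with $\tau=t$ acts by

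$$S(u,w)=\big((1-t\rho(r))u+t\|a\|,\ (t\rho(r)-1)w\big).$$

For $t=1$, $a=a_0$, the point $z=(\sqrt3/2,\,1/2)$ is fixed, and in these coordinates

$$S'(z)=\frac14\begin{pmatrix}-1&\sqrt3\\-\sqrt3&3\end{pmatrix},\qquad \nabla F(z)=(0,1).$$

The eigenvalues are $1/2$ and $0$, and $(1,\sqrt3)$ is an eigenvector for $1/2$. For nearby $t$ and $a$ there is consequently a nearby fixed point $z$, with real eigenvalues $|\mu'|<\mu<1$ and eigenvectors $v',v$ such that $(\nabla F(z),v)>0$.

Consider the sector of points

$$z+\sigma v+\sigma'v',\qquad 0<\sigma<\delta,\quad|\sigma'|<\eta\sigma.$$

On it, $S$ sends $(\sigma,\sigma')$ to $(\mu\sigma,\mu'\sigma')+O(\sigma^2)$ and decreases $F$ by

$$(1-\mu)\sigma(\nabla F(z),v)+(1-\mu')\sigma'(\nabla F(z),v')+O(\sigma^2).$$

Choose first $\eta$ and then $\delta$ small. Then this decrease is positive, the sector is mapped into itself, and its orbits tend to $z$. If the coordinates of $X^0$ lie in the sector, the process therefore always accepts $\tau=t$, and $w$ tends to a number close to $1/2$. The only stationary point has $w=0$. ∎

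We turn to Newton's method:

$$l(X)=(\nabla^2F(X))^{-1}\nabla F(X),\qquad t=1. \tag{13}$$

For $p=2$, the process (1), (13) is Newton's method with step halving.

**Theorem 3.** *Let $f\in C^3(\mathbb R^n)$. For almost every polynomial $P$ of degree at most 5, the following holds for $F=f+P$. If a trajectory of (1), (13) stays in a compact convex set $K$ on which $\nabla^2F$ is positive definite, then it converges quadratically to a stationary point, and $\tau^k=1$ for all large $k$.*

**Proof.** We first show that the conclusion holds for any $F\in C^3$ that has no infinite level chain in $K$. On $K$ we have $(\nabla F,l)\ge\gamma\|l\|^2$ with some $\gamma>0$, and the trial points lie in a fixed ball. As before, the accepted parameters belong to a finite set.

Let $x_0$ be a limit point of the trajectory. A diagonal subsequence gives an infinite sequence $x_{j+1}=x_j-\alpha_jl(x_j)$ in $K$ on which $F=\lim F(X^k)$. It is not a level chain, so $x_0$ is stationary. By strict convexity $K$ contains only one stationary point, and the trajectory converges to it. Near this point, for $l\neq0$,

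$$F(X-l)-F(X)=-\tfrac12(\nabla^2F(X)l,l)+O(\|l\|^3)<0,$$

as in Theorem 2 of ([1]). Thus the process eventually coincides with the undamped Newton method and converges quadratically.

To exclude level chains we repeat the first part of the proof of Theorem 1, replacing (5) by

$$\nabla^2F(x_j)D_j-\alpha_j\nabla F(x_j)=0,\qquad D_j=x_j-x_{j+1}. \tag{14}$$

These equations are again linear in $P$ and of class $C^1$ in $z$. The polynomials $e_i^3g$, with $g$ quadratic, allow us to prescribe values and gradients at $x_0,\dots,x_d$ while keeping the Hessians there zero. The polynomial $e_0^2e_1^2e_2$ has zero value, gradient and Hessian at these points, and is nonzero at $x_{d+1}$ when $s=d+1\ge3$. Lemma 1 therefore disposes of the cases $s\le d$ and $s=d+1\ge3$. The remaining case cannot occur in $K$, since a strictly convex function cannot take one value at three distinct collinear points. ∎

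In statistical problems the data themselves can supply the perturbation. Consider logistic regression with an intercept. Let $n\ge2$, let $a_i=(1,\xi_i)$ with $\xi_i\in\mathbb R^{n-1}$, and let $y_i=\pm1$. The function to be minimized is

$$F(X)=\sum_{i=1}^N\ln\big(1+e^{-y_i(a_i,X)}\big)=\sum_{i=1}^N\Big[\chi((a_i,X))-\frac{y_i}2(a_i,X)\Big], \tag{15}$$

where $\chi(u)=\ln(2\cosh(u/2))$.

Step halving can fail for (15). Take $n=2$ and $N=132$, with each of the four observations $(\xi,y)=(\pm2,\pm1)$ repeated 32 times and each of $(\pm20,\pm1)$ taken once. Then $F$ is even in each variable, its minimum is at 0, and

$$F(0,w)=4h(w)+\text{const},\qquad h(w)=32\ln\cosh w+\ln\cosh10w.$$

A full Newton step sends $(0,w)$ to $(0,-R(w))$, where $R(w)=h'(w)/h''(w)-w$ is odd. For $w>0$ we have $R'=-h'h'''/(h'')^2>0$, and $R(w)-w$ has the sign of

$$32E(w)+10E(10w),\qquad E(u)=\tanh u-2u/\cosh^2u.$$

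Here $-u\le E(u)\le1$ for $u\ge0$, while $E(2)>0.68$ and $E(1/2)<-0.32$. Hence $R(1/5)>1/5$ and $R(1/2)<1/2$. Starting from $(0,1/2)$, the number $|w|$ strictly decreases but remains greater than $1/5$. Every full step is accepted, and the minimum is not approached.

Such data are exceptional. Since they enter (15) nonlinearly, we need another form of Lemma 1.

**Lemma 2.** *Let $Z\subset\mathbb R^m$ be open, let $q>m$, and let $\Phi^{\pm1}:Z\times\mathbb R^{n-1}\to\mathbb R^q$ be real analytic. Suppose that the functions $(\nu,\Phi^{\pm1}(z,\cdot))$ are nonconstant for all $z\in Z$ and $\nu\ne0$. If $N\ge m+q$, then for almost all $(\xi_1,\dots,\xi_N)$ the equation*

$$\sum_{i=1}^N\Phi^{y_i}(z,\xi_i)=0 \tag{16}$$

*has no solution $z\in Z$.*

**Proof.** Put $r=N(n-1)$. The solutions $(z,\xi_1,\dots,\xi_N)$ at which the derivative with respect to $(\xi_1,\dots,\xi_N)$ has rank $q$ form a manifold of dimension $m+r-q<r$. Its projection to $\mathbb R^r$ is null.

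At any other solution there is a unit vector $\nu$ such that each function $\psi_i=(\nu,\Phi^{y_i}(z,\cdot))$ has zero gradient at $\xi_i$. Since $\psi_i$ is analytic and nonconstant, some partial derivative $\partial^{\gamma_i}\psi_i$ vanishes at $\xi_i$ and has nonzero gradient there. There are countably many choices of $\gamma_1,\dots,\gamma_N$. For each choice these conditions define a manifold of points $(z,\nu,\xi_1,\dots,\xi_N)$ of dimension $m+(q-1)+r-N<r$. Its projection is also null. ∎

**Theorem 4.** *Let $n\ge2$ and $N\ge2(n+1)^2$. For almost all $(\xi_1,\dots,\xi_N)$, and for all labels $y_i$ for which (15) attains its minimum, the process (1), (13) converges quadratically to the minimum point from every initial point.*

**Proof.** Fix the labels. Both values occur, since otherwise there is no minimum. Outside a null set, the $a_i$ span $\mathbb R^n$ and

$$\textstyle\sum y_ia_i\ \text{ is not a multiple of }\ \sum a_i. \tag{17}$$

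Then $\nabla^2F$ is positive definite, and the sublevel sets are compact when the minimum exists. By the first part of the proof of Theorem 3, it suffices to exclude infinite level chains. Such a chain lies above the minimum, so all $D_j\ne0$.

The equations (14) and $F(x_i)=F(x_j)$ are linear and homogeneous in $F$. For fixed $\alpha_j$, any selection of them therefore has the form (16). With $a=(1,\xi)$ and $u_j=(a,x_j)$, the corresponding function $(\nu,\Phi^y)$ is

$$\sum_j(\lambda_j,a)\Big[(D_j,a)\chi''(u_j)-\alpha_j\chi'(u_j)+\frac{\alpha_jy}2\Big]+\sum_j\mu_j\Big[\chi(u_j)-\frac{yu_j}2\Big],\qquad\sum_j\mu_j=0. \tag{18}$$

Here $\lambda_j\in\mathbb R^n$ and $\mu_j\in\mathbb R$, and $\nu=0$ exactly when all of them vanish.

Call the first coordinate line of $\mathbb R^n$ the *axis*. For a point on the axis $u_j$ is constant, and its terms in (18) are polynomials in $\xi$. In every selection below, the points off the axis that contribute terms to (18) will be distinct and will include at most one opposite pair $x_j=-x_i$. For such a pair, equation (14) at $x_j$ will be omitted. We claim the following.

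(*) If (18) is constant, then $\lambda_j=0$ at all points off the axis, $\mu_j=0$ at the unpaired points off the axis, and $\mu_i+\mu_j=0$ for the pair.

Since $\chi$ is even, the pair contributes, up to a polynomial, the terms of a single point with coefficients $\lambda_i$ and $\mu_i+\mu_j$. We may thus prove (*) assuming that there is no pair. Restrict (18) to a real line $\xi=\xi^0+\theta\eta$ in general position. At the points off the axis, $u_j=b_j+c_j\theta$ with $c_j\ne0$, and no two of the vectors $(b_j,c_j)$ are equal or opposite. None of the nonzero affine functions $(\lambda_j,a)$, $(D_j,a)$ vanishes identically on the line. The derivative of (18) in $\theta$ extends meromorphically to the complex plane and is identically zero.

Suppose that $(\lambda_j,\mu_j)\neq0$ for some points off the axis, and among them choose one with the greatest $|c_j|$. The poles of $\chi'$ are simple and lie at the odd multiples of $\pi\sqrt{-1}$. Consider

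$$\theta_0=(\pi\sqrt{-1}-b_j)/c_j.$$

If the term of another such point $x_k$ had a pole at $\theta_0$, the imaginary parts would give $|c_k|=|c_j|$. The real parts would then give $(b_k,c_k)=\pm(b_j,c_j)$, which is excluded. Nonzero real affine functions do not vanish at the nonreal point $\theta_0$. Hence the derivative of (18) has a pole there, of order three if $\lambda_j\ne0$ and of order one otherwise. This contradiction proves (*).

If no equation (14) at a point of the axis is selected, what remains of (18) after (*) is a constant plus the term $-y\mu_iu_i$ of the pair. In that case constancy also gives $\mu_i=\mu_j=0$.

We now exclude level chains $x_0,x_1,x_2$ with $x_2$ on the axis. If $x_1=(b,0)$ were on the axis too, then $\nabla^2F(x_1)D_1$ would be a multiple of $\sum a_i$. Since $\nabla F(x_1)=\chi'(b)\sum a_i-\frac12\sum y_ia_i$, equation (14) would contradict (17). So $x_1$ is off the axis, and two cases remain.

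If $x_0$ is off the axis, select (14) at $x_0,x_1$ and the equations $F(x_0)=F(x_1)=F(x_2)$. There are $m=2n+1$ unknowns and $q=2n+2$ equations. In the subcase $x_1=-x_0$, omit (14) at $x_1$; both $m$ and $q$ fall by $n$. By the preceding argument, (18) is constant only for $\nu=0$.

If $x_0$ is on the axis, select (14) at $x_0,x_1$ and the equation $F(x_1)=F(x_2)$. Now $m=n+2<q=2n+1$. By (*), a constant function (18) reduces to

$$(\lambda_0,a)\big[(D_0,a)\chi''(u_0)+\text{const}\big].$$

The second factor is a nonconstant affine function of $\xi$, so $\lambda_0=0$. Lemma 2 applies in both cases.

Thus, for almost all data, an infinite level chain lies off the axis from its third point on. Delete its first two points and define $d$ as in (4). Select (14) at $x_0,\dots,x_d$, together with (6).

If $x_{d+1}=\pm x_j$ for some $j\le d$, the unknowns are $x_0,\dots,x_d$, so that $m=(d+1)n$ and $q=m+d$. Otherwise add $\beta_1,\dots,\beta_d$ to the unknowns and (7) to the equations, obtaining $q=m+1$. Affinely independent points include at most one opposite pair. If $x_0,\dots,x_d$ include one, eliminate one of its members from the unknowns and omit (14) there; again both $m$ and $q$ fall by $n$.

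In each case the remaining restrictions are open: affine independence, absence of points on the axis, $D_j\ne0$, and absence of further coincidences $x_i=\pm x_j$. The function (18) is nonconstant for $\nu\ne0$, and $m<q\le(n+1)^2$. Hence Lemma 2 applies. There are only countably many choices of labels, parameters $\alpha_j$ and cases, and the theorem is proved. ∎

By Theorems 1 and 2, for $n\ge2$ the least degree of perturbation for which Theorem 1 holds is either 2 or 3. We have not determined which.

## CITED LITERATURE

1. M. D. Maergoiz, On the choice of a parameter in a minimization problem, DAN (1969).

2. A. A. Goldstein, SIAM J. Control, A, **3**, No. 1, 147 (1965).

3. L. Armijo, Pacific J. Math., **16**, No. 1, 1 (1966).

4. I. C. Marschner, The R Journal, **3**, No. 2, 12 (2011).

5. D. P. Bertsekas, *Nonlinear Programming*, 2nd ed., Athena Scientific, 1999, §1.2.

6. V. Torczon, SIAM J. Optim., **7**, No. 1, 1 (1997).

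7. T. Sauer, J. A. Yorke, M. Casdagli, J. Stat. Phys., **65**, 579 (1991).

8. P. G. Ciarlet, *The Finite Element Method for Elliptic Problems*, North-Holland, 1978, §2.2.

9. A.-A. Muşat, N. Boumal, arXiv:2507.13804 (2025).
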